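# The optimal gain of general inertial proximal gradient algorithms for relaxations of the matrix rank minimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GIMSPG algorithm of Zhang and Yang for the relaxed rank minimization problem extrapolates the proximal center and the gradient point with different coefficients. We ask how much speed such extrapolation can buy when the loss is convex and the penalty is not. Speed is measured by the gain over the proximal gradient method with stepsize $1/L$ on ill-conditioned problems. Under the published parameter constraint the gain is less than one. We prove that, among methods with $p$ inertial terms and arbitrary real coefficients whose steps tend to zero for every penalty, the supremum of the gain is exactly $2(p+1)/(p+2)$. For the GIMSPG step this is $4/3$. Whatever the memory, the supremum drops to $32/27$ if the two points coincide, and to $1$ if the gradient point is not extrapolated. These values do not change if only exact continuous relaxations of the rank are admitted. Explicit nearly optimal coefficients retain subsequential convergence to lifted stationary points under smoothing.

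## 1 Introduction

Low-rank recovery from data with outliers leads to the problem
$$\min_{X\in\mathbb R^{m\times n}} f(X)+\lambda\,\mathrm{rank}(X),\tag{1}$$
where $m\ge n$, $\lambda>0$ and $f$ is convex. Extending the vector model of Bian and Chen [3], Yu and Zhang [2] replaced (1) by
$$\min_X\ \mathcal F(X):=f(X)+\lambda\Phi(X),\qquad \Phi(X)=\Phi_v(X):=\sum_{i=1}^n\min\{1,\sigma_i(X)/v\}.\tag{2}$$
For small $v$, the two problems have the same optimal value and global minimizers. The same then holds for every continuous $\Psi$ with $\Phi\le\Psi\le\mathrm{rank}$. We call each such $\Psi$ an exact continuous relaxation.

Zhang and Yang [1] solve (2) by the general inertial smoothing proximal gradient (GIMSPG) algorithm, whose step comes from Wu and Li [6]. For a convex loss $f$ with $L$-Lipschitz gradient, a penalty $g$ and $\Delta_k=X^k-X^{k-1}$, it is the case $p=1$ of
$$\begin{aligned}
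Y^k&=X^k+\sum_{j=1}^p\alpha_j\Delta_{k+1-j},\qquad Z^k=X^k+\sum_{j=1}^p\beta_j\Delta_{k+1-j},\\
X^{k+1}&\in\mathrm{prox}_{\tau g}\big(Y^k-\tau\nabla f(Z^k)\big).
\end{aligned}\tag{3}$$
The form with general $p$ is due to Liang, Fadili and Peyré [9].

In the vector case the subproblem is convex, and any $\alpha_1=\beta_1\in[0,1)$ can be used with $\tau=1/L$ [4]. In the matrix case the subproblem is nonconvex, and [1] pays for inertia with a shorter step. To weigh one against the other, put
$$s=\tau L,\qquad a=\sum_j\alpha_j,\qquad b=\sum_j\beta_j,\qquad \Gamma=\frac{s}{1-a}.\tag{4}$$
We call $\Gamma$ the *gain*. It is the usual effective stepsize of a multi-step method, in units of $1/L$. A quadratic mode of curvature $\epsilon L$ contracts at the rate $1-\Gamma\epsilon+O(\epsilon^2)$.

For constant parameters, Assumption 4 of [1] implies $s(1-\beta_1)<1-2\alpha_1$ and $s\beta_1\le\alpha_1$. Adding the two gives $\Gamma<1$. The conditions in [7, 8, 9], which also allow nonconvex losses, imply $s<1-2|a|$, and again $\Gamma<1$. None of these guarantees improves on the non-inertial step $1/L$. For convex penalties, in contrast, the gain is unbounded [5, 6]. This raises a question which, as far as we know, has not been asked: *what is the largest gain compatible with nonconvex penalties?*

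We determine it over all real coefficients and all stepsizes.

| Gradient point | Supremum of the gain |
|---|---|
| $Z^k=X^k$, any memory | $1$ |
| $Z^k=Y^k$, any memory $p\ge1$ | $32/27$ |
| unrestricted, memory $p$ | $2(p+1)/(p+2)$ |

Two different extrapolation points are thus strictly better than one, but no amount of memory doubles the speed.

The closest negative results concern the heavy-ball method on smooth convex problems [10, 11], where extrapolating the gradient point removes the obstruction. From Goujaud, Taylor and Dieuleveut [10] we borrow rotating cycles, symmetrization over time shifts, and squared distances to polytopes as losses. The weights in Lemma 7 are Zames–Falb multipliers [12, 13], and the duality between such multipliers and high-dimensional counterexamples appears in [14]. Our main new step is to bound the gain over all coefficients and all multipliers at once. We do this by viewing the multipliers as random walks.

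The upper bounds concern (3) with a fixed smooth loss, that is, with a frozen smoothing parameter. They apply to parameter rules valid for all penalties, or for all exact continuous relaxations. For the single penalty $\Phi$ we exhibit cycles, but we do not determine its optimal gain.

Section 2 collects preliminaries. Section 3 gives the algorithm and its convergence analysis, and Section 4 proves the matching upper bounds. Examples and conclusions follow in Sections 5 and 6.

**Notations.** $\|\cdot\|$ is the Frobenius or Euclidean norm. The singular values $\sigma(X)$ are in nonincreasing order, $\mathscr D(x)$ is the diagonal matrix with diagonal $x$, and $\iota_C$ is the indicator of $C$. We write $\alpha(z)=\sum_j\alpha_jz^j$, $\beta(z)=\sum_j\beta_jz^j$, and
$$A(z)=z+(1-z)\alpha(z),\qquad B(z)=z+(1-z)\beta(z).$$
These polynomials act on sequences, with $z$ the delay $(zx)_k=x_{k-1}$. We set $\Gamma=\infty$ if $a=1$.

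## 2 Preliminaries

**Assumption 1.** The loss $f$ in (2) is convex, nonnegative and $L_f$-Lipschitz, $0<v<\lambda/L_f$, and $\mathcal F$ is level bounded.

For $d\in\{1,2\}^n$ let $\Phi^d(X)=\sum_{d_i=1}\sigma_i(X)/v+\#\{i:d_i=2\}$. Let $d^X_i=2$ if $\sigma_i(X)\ge v$, and $d_i^X=1$ otherwise. Then $\Phi\le\Phi^d$, with equality at $X$ when $d=d^X$.

**Definition 1** ([2]). A matrix $X$ is a *lifted stationary point* of (2) if there are a singular value decomposition $X=U\mathscr D(\sigma(X))V^T$ and a vector $\xi$ with $-\frac\lambda vU\mathscr D(\xi)V^T\in\partial f(X)$. Here, for each $i$, either $\sigma_i(X)\ge v$ and $\xi_i=0$, or $\sigma_i(X)\le v$ and $\xi_i\in\partial|\cdot|(\sigma_i(X))$.

**Lemma 1** ([2]). Under Assumption 1, problems (1) and (2) have the same optimal value and global minimizers. If $d=d^X$ and $W=U\mathscr D(w)V^T$ is a singular value decomposition, then $U\mathscr D(\hat x)V^T\in\mathrm{prox}_{\tau\lambda\Phi^d}(W)$, where $\hat x_i=w_i$ for $d_i=2$ and $\hat x_i=(w_i-\tau\lambda/v)_+$ for $d_i=1$.

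**Definition 2** ([1, 2]). A *smoothing function* of $f$ is a function $\tilde f(X,\mu)$ with $\tilde f(\cdot,0)=f$ such that:

1. $\tilde f$ is $\kappa$-Lipschitz in $\mu$;
2. for $\mu>0$, $\tilde f(\cdot,\mu)$ is convex with $\tilde L/\mu$-Lipschitz gradient;
3. every limit of $\nabla\tilde f(Z,\mu)$ as $Z\to X$ and $\mu\downarrow0$ lies in $\partial f(X)$.

**Definition 3.** The method (3) with parameters $(s,\alpha,\beta)$ is *safe* if $\|\Delta_k\|\to0$ for every sequence satisfying (3). This is required in every dimension, for every convex $f$ with $L$-Lipschitz gradient and every proper lower semicontinuous $g$ such that $f+g$ is level bounded.

The next two lemmas are derived in the Appendix from classical facts about random walks.

**Lemma 2.** Let $\nu_j\ge0$, $j\in\mathbb Z\setminus\{0\}$, satisfy $\sum j\nu_j=1$ and $\sum j^2\nu_j<\infty$. Assume that the support of $\nu$ has greatest common divisor one. Then there are an integer random variable $T\ge1$ and a probability generating function $\rho$ such that
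$$\sum_j\nu_j(1-z^j)=\frac{(1-z)\,\ell(z)}{\rho(1/z)}\quad(|z|=1),\qquad \ell(z):=\frac{1-\mathbb Ez^T}{(1-z)\,\mathbb ET}.$$
The function $\ell$ is a probability generating function, and $1/\ell$ and $1/\rho$ have absolutely summable Taylor coefficients. Moreover, $\delta:=\ell'(1)$ satisfies $1+2\delta=\mathbb ET^2/\mathbb ET\le\sum j^2\nu_j$.

**Lemma 3.** In the setting of Lemma 2, write $1/((1-z)\ell(z))=\sum_{i\ge0}R_iz^i$ and $\Sigma_i=R_0+\dots+R_i$. Then $R_i\ge0$, and for every $p\ge2$,
$$2\sum_{i=0}^{p-1}\Sigma_i\le p(p+1)+2p\delta+(p+1)\delta^2 .$$

## 3 The multi-step general inertial algorithm and its convergence analysis

**Assumption 2** (parameter constraint). For all $|z|=1$,
$$1-2\,\mathrm{Re}\,\alpha(z)-s\,|1-\beta(z)|^2>0 .$$
For $p=1$ this means $s(1-\beta_1)^2<1-2\alpha_1$ and $s(1+\beta_1)^2<1+2\alpha_1$.

We use a prescribed smoothing schedule in place of the adaptive test of [1].

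> **Algorithm 1** (multi-step GIMSPG)
>
> **Input:** $X^{-p}=\dots=X^0$, parameters satisfying Assumption 2, and $\mu_k\downarrow0$ with $\sum\mu_k=\infty$ and $\mu_k/\mu_{k+1}\to1$.
>
> For $k=0,1,\dots$:
>
> **Step 1.** Set $d^k=d^{X^k}$ and $\tau_k=s\mu_k/\tilde L$.
>
> **Step 2.** Form $Y^k$ and $Z^k$ as in (3), and set $W^k=Y^k-\tau_k\nabla\tilde f(Z^k,\mu_k)$.
>
> **Step 3.** Compute $X^{k+1}\in\mathrm{prox}_{\tau_k\lambda\Phi^{d^k}}(W^k)$ by Lemma 1.

**Lemma 4.** Under Assumption 2 there are $\varepsilon>0$ and a nonnegative quadratic form $S$, depending only on the parameters, such that each step (3) satisfies
$$(f+g)(X^{k+1})+\frac{S_{k+1}}{2\tau}\le(f+g)(X^k)+\frac{S_k}{2\tau}-\frac{\varepsilon E_k}{2\tau}.\tag{5}$$
Here $S_k=S(\Delta_k,\dots,\Delta_{k-p+1})$ and $E_k=\sum_{j=0}^p\|\Delta_{k+1-j}\|^2$. In particular, the method is safe.

*Proof.* We start as in [1]. Convexity and smoothness give
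$$f(X^{k+1})-f(X^k)\le\langle\nabla f(Z^k),\Delta_{k+1}\rangle+\tfrac L2\|X^{k+1}-Z^k\|^2 .$$
Comparing $X^{k+1}$ with $X^k$ in the proximal subproblem, we find that $f+g$ decreases by at least $Q(\xi)/(2\tau)$. Here $\xi_j=\Delta_{k+1-j}$ and
$$Q(\xi)=\|\xi_0\|^2-2\sum_{j\ge1}\alpha_j\langle\xi_j,\xi_0\rangle-s\Big\|\xi_0-\sum_{j\ge1}\beta_j\xi_j\Big\|^2 .$$

Let $(p+1)\varepsilon$ be the minimum of the trigonometric polynomial in Assumption 2. By the Fejér–Riesz theorem, that polynomial equals $(p+1)\varepsilon+|\sum_{j=0}^pc_jz^j|^2$ with real $c_j$. So the symmetric coefficient matrix $(N_{ij})$ of
$$Q(\xi)-\varepsilon\sum_j\|\xi_j\|^2-\Big\|\sum_jc_j\xi_j\Big\|^2$$
has zero sum along every diagonal. Let $S$ have the coefficients $\sum_{l\ge0}N_{i-l,j-l}$, $0\le i,j<p$. Then
$$Q(\xi)\ge S(\xi_0,\dots,\xi_{p-1})-S(\xi_1,\dots,\xi_p)+\varepsilon\sum_j\|\xi_j\|^2,$$
which gives (5).

If $\xi_0=0$ then $Q\le0$, so $S(0,\xi_1,\dots,\xi_{p-1})\le S(\xi_1,\dots,\xi_p)$. Iterating $p$ times shows $S\ge0$. Finally, a level-bounded lower semicontinuous $f+g$ is bounded below, so summing (5) gives $\sum E_k<\infty$. ∎

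**Lemma 5.** For $0<\vartheta<1$, the parameters
$$\beta_j=\frac1{p+1},\qquad \alpha_j=\frac{\vartheta\,(j+1)}{p^2+3p+1},\qquad s=\frac{\vartheta\,(p+1)^2}{p^2+3p+1}\tag{6}$$
satisfy Assumption 2, and $\Gamma\to2(p+1)/(p+2)$ as $\vartheta\to1$.

*Proof.* The constant Fourier coefficient of $|1-\beta(z)|^2$ is $1+p/(p+1)^2=\vartheta/s$. Its coefficient of index $\pm j$, for $1\le j\le p$, is
$$-\frac1{p+1}+\frac{p-j}{(p+1)^2}=-\frac{\alpha_j}{s}.$$
Hence the polynomial in Assumption 2 is the constant $1-\vartheta$. At $\vartheta=1$ we have $1-a=(p+1)(p+2)/(2(p^2+3p+1))$, which gives the limit. ∎

**Remark 1.** Take $f(x)=\epsilon Lx^2/2$ and $g=0$. Then $\zeta^k$ solves (3) exactly when $A(1/\zeta)-s\epsilon B(1/\zeta)=1$. For $a\ne1$, the root near one is $1-\Gamma\epsilon+O(\epsilon^2)$. If $a>1$ this root exceeds one, so the method is not safe.

Under Assumption 2, safety puts all roots in the open unit disc for $0<\epsilon\le1$. At $\epsilon=0$ this remains true except for the simple root $1$, since $\mathrm{Re}\,\alpha<1/2$ on the closed disc. By continuity, the worst rate over curvatures in $[\epsilon L,L]$ is $1-\Gamma\epsilon+O(\epsilon^2)$.

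**Theorem 1.** Under Assumptions 1 and 2, the sequence generated by Algorithm 1 is bounded, and each of its accumulation points is a lifted stationary point of (2).

*Proof.* Put
$$H_k=\tilde f(X^k,\mu_k)+\lambda\Phi(X^k)+\kappa\mu_k+\frac{S_k}{2\tau_k}\ \ge\ \mathcal F(X^k).$$
Apply (5) to $\tilde f(\cdot,\mu_k)$ and $\lambda\Phi^{d^k}$. Since $S_{k+1}=O(E_k)$ and $\tau_k/\tau_{k+1}\to1$, we get $H_{k+1}\le H_k-\varepsilon E_k/(4\tau_k)$ for large $k$. Thus $\{X^k\}$ is bounded, and $e_k=\sqrt{E_k}/\mu_k$ satisfies $\sum\mu_ke_k^2<\infty$.

Let $\bar X$ be an accumulation point. We claim that $X^k\to\bar X$ and $e_k\to0$ along some subsequence. Otherwise there is $\gamma>0$ with $e_k\ge\gamma$ for all large $k$ in $I=\{k:\|X^k-\bar X\|\le\gamma\}$. Then $\sum_I\|\Delta_{k+1}\|$ and $\sum_I\mu_k$ are both finite. The first fact forces the sequence to stay in the ball eventually. The second then contradicts $\sum\mu_k=\infty$.

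Along this subsequence, $X^{k+1}\to\bar X$, $Z^k\to\bar X$ and $(Y^k-X^{k+1})/\tau_k\to0$. By Lemma 1,
$$\nabla\tilde f(Z^k,\mu_k)=\frac{Y^k-X^{k+1}}{\tau_k}-\frac\lambda vU_k\mathscr D(\xi^k)V_k^T,$$
where $U_k,V_k$ are singular vectors of $X^{k+1}$. If $d_i^k=2$, then $\xi_i^k=0$. If $d_i^k=1$, then $\xi_i^k\in\partial|\cdot|(\sigma_i(X^{k+1}))$. Pass to a further subsequence on which $d^k$ is constant and $U_k,V_k,\xi^k$ converge. Property 3 of Definition 2 then yields the condition in Definition 1. ∎

## 4 The optimal gain

By Remark 1 we may assume $a\le1$. After scaling $f$ and $g$, we may also assume $\tau=1$ and $L=s$. Then (3) reads
$$x_k\in\mathrm{prox}_g(w_k),\qquad w=Ax-q,\qquad q_k=\nabla f\big((Bx)_k\big).\tag{7}$$

We say that the method *circulates* if (7) has a solution $\{x_k\}_{k\in\mathbb Z}$ with constant positive step length for
$$f=\tfrac s2\,\mathrm{dist}^2(\cdot,D),\qquad g=\iota_C,$$
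where $D$ is a polytope and $C$ is a finite set or a circle. A method that circulates is not safe.

**Lemma 6.** If $s>1$, the method circulates.

*Proof.* The polynomial $P=A-sB$ has $P(0)=0$ and $P(1)<0$. If its values on the unit circle avoided $[0,\infty)$, their winding number about zero would vanish, contradicting the argument principle. So $P(z_0)\ge0$ for some $z_0\ne1$ with $|z_0|=1$. Let $C$ be the unit circle in $\mathbb C$, $D=\{0\}$ and $x_k=z_0^{-k}$. Then $w_k=P(z_0)x_k$, and $x_k$ is a nearest point of $C$ to $w_k$. ∎

For arbitrary sequences $x$ and $q$, we always write $w=Ax-q$ and $r=Bx-q/s$. If $x$ and $q$ are real and periodic, their *profile* is
$$G_j=\sum_kw_k(x_k-x_{k-j}),\qquad F_j=\sum_kq_k(r_k-r_{k-j})\qquad(j\ne0),$$
where the sums run over one common period.

**Lemma 7.** Suppose the method does not circulate. Then $a<1$, and there are nonnegative sequences $\nu,\eta$ on $\mathbb Z\setminus\{0\}$ with $\sum j\nu_j=\sum j\eta_j=1$, and finite numbers $K_\nu\ge\sum j^2\nu_j$ and $K_\eta\ge\sum j^2\eta_j$, such that
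$$\sum_j(\nu_jG_j+\eta_jF_j)\le0\quad\text{for every profile},\tag{8}$$
$$\frac2\Gamma\ge K_\nu\Big(\frac1s-t\Big)+2t(1-b)+K_\eta\,t(1-t)\quad\text{for every }t\in\mathbb R.\tag{9}$$

*Proof.* For $u,e\in\mathbb R$, define the *slow profile*
$$G_j=(1-u)\frac{j^2}2-(1-a+e)j,\qquad F_j=u\Big(1-\frac us\Big)\frac{j^2}2+\big(u(1-b)+e\big)j.\tag{10}$$
Let $\mathcal K$ be the convex cone generated by all profiles and slow profiles.

*Step 1: no element of $\mathcal K$ satisfies $G_j,F_j\ge\epsilon j^2$ for some $\epsilon>0$ and all $j$.* Suppose that one does. We realize each of its finitely many summands by vector sequences.

A real pair of period $l$ is replaced by $\mathbf x_k=(x_{k+1},\dots,x_{k+l})$ and $\mathbf q_k=(q_{k+1},\dots,q_{k+l})$. A slow profile is replaced by the planar sequences $\mathbf x_k=\theta^{-1}\exp(ik\theta)$ and $\mathbf q_k=(u+i\theta e)\mathbf x_k$. Here $\theta=2\pi/N$, and $N$ is a large common multiple of the periods.

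Multiply each pair by the square root of its weight and take the orthogonal direct sum. The result is $N$-periodic. The quantities $\|\mathbf x_k\|$, $\|\mathbf x_k-\mathbf x_{k-1}\|$ and
$$G_j^N=\langle\mathbf w_k,\mathbf x_k-\mathbf x_{k-j}\rangle,\qquad F_j^N=\langle\mathbf q_k,\mathbf r_k-\mathbf r_{k-j}\rangle$$
do not depend on $k$.

For a planar summand and $c,c'\in\mathbb C$,
$$\langle c\,\mathbf x_k,c'(\mathbf x_k-\mathbf x_{k-j})\rangle=\mathrm{Re}(\bar cc')\frac{1-\cos j\theta}{\theta^2}-\frac{\mathrm{Im}(\bar cc')}{\theta}\,\frac{\sin j\theta}{\theta}.$$
Since $A(1)=B(1)=1$, $A'(1)=1-a$ and $B'(1)=1-b$, its contributions tend to (10) as $N\to\infty$. More precisely,
$$G_j^N=\Pi_j+c_2(\theta)\frac{1-\cos j\theta}{\theta^2}+c_1(\theta)\frac{\sin j\theta}\theta,\qquad G_j=\Pi_j+c_2\frac{j^2}2+c_1j,$$
where $\Pi$ is bounded, $c_i(\theta)\to c_i$ and $c_2\ge2\epsilon$.

For $|j|\le N/2$ we have $(1-\cos j\theta)/\theta^2\ge2j^2/\pi^2$ and $|\sin j\theta|/\theta\le|j|$. So there is $J$ such that $G_j^N>0$ for $J\le|j|\le N/2$ and all large $N$. The finitely many $j$ with $0<|j|<J$ are handled by convergence. The same argument applies to $F_j^N$.

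Let $C=\{\mathbf x_k\}$ and $D=\mathrm{conv}\{\mathbf r_k\}$. As the points of $C$ have equal norms, $G^N_j\ge0$ says that $\mathbf x_k$ is a nearest point of $C$ to $\mathbf w_k$. Likewise, $F_j^N\ge0$ says that $\mathbf r_k$ is the projection of $(B\mathbf x)_k=\mathbf r_k+\mathbf q_k/s$ onto $D$. Hence $\nabla f((B\mathbf x)_k)=\mathbf q_k$. The steps are nonzero because $G_1^N>0$. So the method circulates, a contradiction.

*Step 2: separation.* Regard $G_j/j^2$ and $F_j/j^2$ as continuous functions on two copies of the one-point compactification of $\mathbb Z\setminus\{0\}$. By Step 1, $\mathcal K$ misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a nonzero positive measure whose integral is nonpositive on $\mathcal K$.

Write its atoms at $j$ as $j^2\nu_j$ and $j^2\eta_j$. Let $K_\nu$ and $K_\eta$ be the total masses of the two copies, including the points at infinity. Periodic profiles are bounded, so (8) follows.

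Now apply the measure to (10). Since $e$ is arbitrary, $\sum j\nu_j=\sum j\eta_j=:m_1$, and for all $u$,
$$K_\nu(1-u)+K_\eta u(1-u/s)\le2m_1\big(1-a-u(1-b)\big).$$
If $K_\nu=0$, then $m_1=0$, and $u=s/2$ gives $K_\eta=0$, which is impossible. Hence $u=0$ gives $m_1>0$ and $a<1$. Normalize $m_1=1$ and put $u=st$ to obtain (9). ∎

Call a real sequence a *front* if it vanishes for $k<0$ and has absolutely summable increments. Its limit is denoted by the subscript $\infty$. Put $(M_\nu x)_k=\sum_j\nu_j(x_k-x_{k-j})$.

**Lemma 8.** With $\nu,\eta$ as in Lemma 7, any two fronts $x,q$ satisfy
$$\sum_kw_k(M_\nu x)_k+\sum_kq_k(M_\eta r)_k\le\tfrac12\,(w_\infty x_\infty+q_\infty r_\infty).\tag{11}$$

*Proof.* First let $x$ and $q$ be eventually constant. For large even $N$, restrict $x_k-x_\infty/2$ and $q_k-q_\infty/2$ to $-N/2\le k<N/2$. Extend them so that they change sign under a shift by $N$. For fixed $j$ and large $N$, the profile of this $2N$-periodic pair is
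$$G_j=2\sum_{k\in\mathbb Z}\big(w_k-\tfrac12w_\infty\big)(x_k-x_{k-j}),\qquad F_j=2\sum_{k\in\mathbb Z}\big(q_k-\tfrac12q_\infty\big)(r_k-r_{k-j}).$$
The profile is $O(|j|)$ uniformly in $N$, so dominated convergence applies in (8). Since $\sum_k(x_k-x_{k-j})=jx_\infty$, and similarly for $r$, we obtain (11).

Both sides of (11) are continuous in the $\ell^1$ norms of the increments. Truncation therefore gives the general case. ∎

**Theorem 2.** Suppose that $a\le1$ and the method does not circulate. Then:

1. $\Gamma\le1$ if $b=0$;
2. $\Gamma\le32/27$ if $a=b$;
3. in all cases, $\Gamma\le 2(p+1)/(p+2)$.

Consequently, the supremum of the gain over safe methods with memory $p$ is $2(p+1)/(p+2)$. For every $p\ge1$, it is $1$ under the restriction $Z^k=X^k$, and $32/27$ under the restriction $Z^k=Y^k$.

*Proof.* By Lemma 6, $s\le1$. Take $\nu,\eta$ from Lemma 7. Since $j^2\ge j$, we have $K_\nu,K_\eta\ge1$. So (9) gives
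$$2/\Gamma\ge1/s+2t(1-b)-t^2\qquad(0\le t\le1).$$
For $b=0$, take $t=1$. This proves assertion 1, and also assertion 3 for $p=0$.

If $a=b\le0$, then $\Gamma\le s\le1$. If $a=b\in(0,1)$, the choice $t=1-a$ gives $s(1-a)^2\le1-2a$. Thus $\Gamma\le(1-2a)/(1-a)^3\le32/27$, which proves assertion 2.

For assertion 3 we may assume $\Gamma>1$. Then (9) at $t=0$ gives $K_\nu<2$. As $j^2\ge2j$ for $j\ne1$, it follows that $\nu_1>0$.

Suppose that $\eta$ were supported on $l\mathbb Z$ for some $l\ge2$. Let $x$ be the indicator sequence of $l\mathbb Z$, and choose $q$ so that $w=x$. Then $F_j=0$ on $l\mathbb Z$, all $G_j$ are nonnegative, and $G_1=1$. This contradicts (8). Hence Lemma 2 applies to both $\nu$ and $\eta$.

*Case $p\ge2$.* Let $\ell_\nu,\rho_\nu$ and $\ell_\eta,\rho_\eta$ be the factors from Lemma 2. Let $\delta,R_i,\Sigma_i$ be the quantities associated with $\eta$. For $1\le k\le p$, put
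$$\psi_k=\sum_{i=0}^{p-k}\ell_{\nu,i},\qquad \omega_k=\sum_{i=0}^{p-k}\rho_{\eta,i}\,\psi_{k+i},$$
where the second subscript denotes a Taylor coefficient. Set $\psi_k=\omega_k=0$ for other $k$. All these numbers lie in $[0,1]$.

With $t=1/((p+1)(1+\delta))$, define fronts by
$$\sum_kx_kz^k=\frac1{(1-z)\ell_\nu(z)},\qquad \sum_kr_kz^k=\frac{t\sum_k\omega_kz^k}{(1-z)\ell_\eta(z)},\qquad q=s(Bx-r).$$
They have the following properties.

- The sequences $w$ and $q$ vanish for $k\le0$, because $A(0)=B(0)=0$.
- By Lemma 2, $M_\nu x$ has the series $1/\rho_\nu(1/z)$, so it vanishes for $k\ge1$. The first sum in (11) is therefore zero.
- $M_\eta r$ has the series $t\sum_k\omega_kz^k/\rho_\eta(1/z)$, so $(M_\eta r)_k=t\psi_k$ for $k\ge1$.
- $x_\infty=1$ and $0\le r_\infty\le tp\le1$. Also $q_\infty=s(1-r_\infty)$ and $w_\infty=1-q_\infty$.
- $0\le r_k\le t\,\Sigma_{k-1}$ for $1\le k\le p$.
- $\sum_{k=1}^p(Bx)_k\psi_k$ is the sum of the coefficients of $z,\dots,z^p$ in $B(z)/(1-z)$. This sum equals $p+b$.

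Insert these facts into (11) and use Lemma 3:
$$\begin{aligned}
\frac1s&\ge(1-r_\infty)^2+2t(p+b)-2t\sum_{k=1}^pr_k\psi_k\\
&\ge(1-tp)^2+2t(p+b)-2t^2\sum_{i<p}\Sigma_i\\
&\ge1+2tb-t^2\big(p+2p\delta+(p+1)\delta^2\big).
\end{aligned}$$
Now apply (9) with the same $t$, using $K_\nu\ge1$ and $K_\eta\ge1+2\delta$. The terms in $b$ cancel, and
$$\frac2\Gamma\ge1+2(1+\delta)t-(p+1)(1+\delta)^2t^2=1+\frac1{p+1}.$$

*Case $p=1$.* Let $\nu_o,\eta_o>0$ be the masses of $\nu,\eta$ on the odd integers, and put $\varrho=\eta_o/\nu_o$. For $t\in[0,1]$, apply (8) to $x_k=(-1)^k$ and $q=-(3st/\varrho)x$. Since $A(-1)=-1-2a$ and $B(-1)=-1-2b$, we obtain
$$\frac{1+2a}s\ge\frac{3t}\varrho+3t(1+2b)-\frac{9t^2}\varrho .$$
Put $K=K_\nu+K_\eta-1\ge1$. As $1/s-t\ge t(1-t)$, inequality (9) gives
$$\frac{1-2a}s\ge t(1-2b)+Kt(1-t).$$
Adding three times the second inequality to the first yields
$$\frac4\Gamma\ge6t+3Kt(1-t)+\frac{3t-9t^2}{\varrho}.$$

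If $\varrho\ge1$, the choice $t=1/2$ gives $4/\Gamma\ge15/4-3/(4\varrho)\ge3$.

If $\varrho<1$, we use $K_\nu\ge\max\{1,\nu_o\}$ and $K_\eta\ge2-\eta_o$, which imply $K\ge2-\varrho$. The choice $t=(1+4\varrho-\varrho^2)/(2(3+2\varrho-\varrho^2))$ lies in $[0,1]$ and gives
$$\frac4\Gamma\ge\frac{3(1+4\varrho-\varrho^2)^2}{4\varrho(3+2\varrho-\varrho^2)}=3+\frac{3(1-\varrho)^4}{4\varrho(3+2\varrho-\varrho^2)}\ge3 .$$
This completes the proof of assertion 3.

*Sharpness.* The three bounds are approached, respectively, by no inertia with $s\uparrow1$, by $\alpha_1=\beta_1=1/4$ with $s\uparrow8/9$, and by (6). All three families satisfy Assumption 2, so they are safe by Lemma 4. ∎

The next result shows that restricting the penalty to relaxations of the rank does not raise these suprema. It is proved in the Appendix.

**Theorem 3.** Suppose the method circulates. Then there are data $f,\lambda,v$ satisfying Assumption 1, with $\nabla f$ $L$-Lipschitz, and a unitarily invariant exact continuous relaxation $\Psi$, with the following property. For $g=\lambda\Psi$, some sequence satisfying (3) has steps of eventually constant positive length. If all $\alpha_j\ge0$, this sequence can be started at rest, with $X^{-p}=\dots=X^0$.

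The number $2$ also limits variable coefficients, as long as objective values are not consulted. For $f=0$ and $g(x)=-x$ on $\mathbb R$, a method satisfying Assumption 2 has $x^k/k\to\Gamma/L$. This velocity extends the notion of gain to variable coefficients. For $\tau\le1/L$, the next proposition bounds it by $2/L$.

**Proposition 1.** Fix $\tau$, and let $Y^k$ be any function of $k$ and the previous iterates. Suppose that $\liminf x^k/k>2\tau$ for $f=0$ and $g(x)=-x$. Then the same unbounded sequence is generated for $f=0$ and some proper, lower semicontinuous, level-bounded $g$.

*Proof.* The iterates satisfy $Y^k=x^{k+1}-\tau$. List their distinct values as $t_0<t_1<\cdots$. One of $t_0,\dots,t_i$ equals $x^k$ with $k\ge i$. Hence $(1-\epsilon)\liminf t_i/i>2\tau$ for some $\epsilon\in(0,1)$.

Put $h_i=t_i-t_{i-1}$, and define
$$g(t_0)=0,\qquad g(t_i)-g(t_{i-1})=\frac{(1-\epsilon)h_i^2}{2\tau}-h_i,$$
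with $g=+\infty$ elsewhere. By the Cauchy–Schwarz inequality, $\sum_{l\le i}h_l^2\ge(t_i-t_0)^2/i$, so $g(t_i)\to\infty$.

The increments of $i\mapsto g(t_i)+(t_i-t_l+\tau)^2/(2\tau)$ are $h_i(t_i-t_l-\epsilon h_i/2)/\tau$. They are negative for $i\le l$ and positive for $i>l$. Thus $\mathrm{prox}_{\tau g}(t_l-\tau)=\{t_l\}$, and the iterates are unchanged. ∎

## 5 Examples

### 5.1 Parameter values

The table compares the choice used in Section 4.1 of [1] with the limiting optimal parameters. Multiplying $s$ and the $\alpha_j$ in the last three rows by any $\vartheta\in(0,1)$ gives admissible input for Algorithm 1.

| Method | $(\alpha_j)$ | $\beta_j$ | $s$ | $\Gamma$ |
|---|---|---|---|---|
| used in [1] | $\approx0.224$ | $0.4$ | $\approx0.561$ | $\approx0.72$ |
| no inertia | $0$ | $0$ | $1$ | $1$ |
| $Z^k=Y^k$ | $1/4$ | $1/4$ | $8/9$ | $32/27$ |
| $p=1$ | $2/5$ | $1/2$ | $4/5$ | $4/3$ |
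| $p=2$ | $(2,3)/11$ | $1/3$ | $9/11$ | $3/2$ |
| $p=3$ | $(2,3,4)/19$ | $1/4$ | $16/19$ | $8/5$ |

### 5.2 A cycle for the capped-$\ell_1$ penalty

Let $\tau=L=1$ and $\alpha_1=\beta_1=\beta\in(0,1)$. These parameters are admissible in the vector case [4]. We show that they fail for $\Phi$ on $3\times3$ matrices with a fixed smooth loss, however small $\beta$ is.

Identify vectors with diagonal matrices, and put $\epsilon=\beta/2$ and $\gamma=\beta/6$. Let $D$ be the convex hull of the cyclic shifts of $r=(1,1,1)-\epsilon(1,\gamma,0)$. Let $f=h(\mathrm{dist}(\cdot,D))$, where $h(t)=t^2/2$ for $t\le4$ and $h(t)=4t-8$ otherwise. With $L_f=4$, $\lambda=3$ and $v=1/2$, Assumption 1 holds.

Suppose $X^{k-1}=(1,0,0)$ and $X^k=(0,1,0)$. Then $Y^k=Z^k=(-\beta,1+\beta,0)$. For the other two vertices $r'$ of $D$, the numbers $\langle Z^k,r-r'\rangle$ are
$$\epsilon\big(\beta-\gamma(1+2\beta)\big)\quad\text{and}\quad\epsilon\big(1+2\beta-\gamma(1+\beta)\big).$$
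Both are at least $\epsilon^2\ge\|r-r'\|^2/2=\langle r,r-r'\rangle$. So $r$ is the projection of $Z^k$ onto $D$. Since $\|Z^k-r\|<4$, we get $W^k=r$.

Here $d^k=(2,1,1)$, and the threshold in Lemma 1 is $6$. The step keeps only the largest entry of $r$, so $X^{k+1}=(0,0,1)$. By cyclic symmetry, the sequence has period three.

## 6 Conclusions

With a convex loss and an arbitrary penalty, the supremum of the gain of constant inertial coefficients with memory $p$ is $2(p+1)/(p+2)$. The same holds over the exact continuous relaxations of the rank. For the GIMSPG step, the parameters $(\alpha_1,\beta_1,\tau L)$ should approach $(2/5,1/2,4/5)$. This raises the gain from below one to nearly $4/3$, while accumulation points remain lifted stationary. Exceeding the factor two with steps $\tau\le1/L$ requires further information, such as the objective values used by the safeguards of [17], or special structure of the penalty. The optimal gain for the capped-$\ell_1$ penalty alone remains open.

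## Appendix

**Proof of Lemma 2.** Consider the random walk whose steps $\xi_i$ have law proportional to $\nu$. Its mean step is positive. We use the following facts [15, Chapters XII and XVIII].

- The first strictly positive value $T$ of the walk is reached at a time $\mathcal T$ of finite mean.
- The modulus of its first nonpositive value after time zero has a defective generating function $\chi$, with $\chi(1)<1$.
- The Wiener–Hopf factorization $1-\mathbb Ez^{\xi}=(1-\mathbb Ez^T)(1-\chi(1/z))$ holds for $|z|=1$.

Put $\rho=(1-\chi(1))/(1-\chi)$. This gives the stated identity up to a constant factor. Dividing by $1-z$ and letting $z\to1$ shows that the factor is one.

The coefficients of $\ell$ are $\mathbb P(T>i)/\mathbb ET$, so $1+2\delta=\mathbb ET^2/\mathbb ET$. Since $T\le\xi_{\mathcal T}$, Wald's identity gives $\mathbb ET^2\le\mathbb E\mathcal T\,\mathbb E\xi^2$ and $\mathbb ET=\mathbb E\mathcal T\,\mathbb E\xi$. This proves the moment bound.

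Finally, $\ell$ has no zero in the open unit disc, and $\ell(1)=1$. At the other points of the circle, $\sum\nu_j(1-z^j)$ has positive real part by the assumption on the support. So $\ell$ does not vanish on the closed disc. Wiener's lemma then gives the summability for $1/\ell$. For $1/\rho$ it is immediate. ∎

**Proof of Lemma 3.** We have $\sum R_iz^i=\mathbb ET/(1-\mathbb Ez^T)$, so $R_i\ge0$. By Wald's identity, $\Sigma_i$ is the mean of the first partial sum of independent copies of $T$ that exceeds $i$. Lorden's inequality [16] bounds the mean excess over any level by $\mathbb ET^2/\mathbb ET$. Hence $o_i:=\Sigma_i-i-1\le2\delta$.

We must show that $2\sum_{i<p}o_i\le2p\delta+(p+1)\delta^2$. Observe that
$$\sum_io_iz^i=\frac{1-\ell(z)}{1-z}\sum_iR_iz^i,$$
and the first factor has nonnegative coefficients with sum $\delta$. Thus $\sum_{i<p}o_i\le\delta\,\Sigma_{p-1}\le\delta(p+2\delta)$. This settles $p\ge3$.

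For $p=2$, put $y=\mathbb ET-1$. The case $y=0$ is trivial, so let $y>0$ and $c=y/((1+y)\,\mathbb P(T\ge2))$. A direct computation gives $o_0+o_1=3y-y/c$. From $\mathbb E(T-1)^2\ge y^2/\mathbb P(T\ge2)$ we get $2\delta\ge y/(1+y)+yc$, and hence $\delta^2\ge cy^2/(1+y)$. Therefore
$$\begin{aligned}
2\delta+\tfrac32\delta^2-o_0-o_1&\ge y\Big(c+\frac1c-2\Big)+\frac{y^2}{1+y}\Big(\frac{3c}2-1\Big)\\
&\ge\frac{y^2}{1+y}\Big(\frac{5c}2+\frac1c-3\Big)>0,
\end{aligned}$$
because $5c/2+1/c\ge\sqrt{10}$. ∎

**Proof of Theorem 3.** Keep $\tau=1$. Let $h_\gamma$ be the Huber function, equal to $st^2/2$ for $|t|\le\gamma/s$ and continued with slopes $\pm\gamma$. Replace the loss of the circulating sequence by $f_0=h_\gamma(\mathrm{dist}(\cdot,D))$. For large $\gamma$ the sequence is unaffected. The new loss is convex, nonnegative, Lipschitz and level bounded, with $s$-Lipschitz gradient.

*Starting at rest.* Suppose all $\alpha_j\ge0$. We add a coordinate $\xi$, defined by $\xi_k=0$ for $k\le0$, by $\xi_k=(A\xi)_k+\gamma'$ for $1\le k\le p+1$, and by $\xi_k=\xi_{p+1}$ afterwards. Its first $p+1$ increments are at least $\gamma'$, and $(A\xi)_k+\gamma'>\xi_{p+1}$ for $k>p+1$.

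Add $h_{\gamma'}(\xi-\bar\xi)$ to the loss, with $\bar\xi$ so large that its derivative is $-\gamma'$ at every $(B\xi)_k$. Replace $C$ by
$$\{(\xi_k,x_k):0\le k\le p\}\ \cup\ \big(\{\xi_{p+1}\}\times C\big).$$
In each projection, a wrong level of $\xi$ adds at least $\gamma'^2$ to the squared distance. The contribution of the other coordinates is bounded independently of $\gamma'$. So for large $\gamma'$, the sequence $(\xi_k,x_k)$, $k\ge0$, is generated from rest.

*Embedding.* In either case we now have a loss $f_0$ on some $\mathbb R^n$ with the properties above, a compact set $C$, and a solution of (7) in $C$. Choose $\varrho\ge\sup_k\mathrm{dist}(w_k,C)$. Put $c=\frac v{2n}(n,n-1,\dots,1)$ and
$$f(X)=f_0(\mathrm{diag}X-c)+h_1\big(\|X-\mathscr D(\mathrm{diag}X)\|\big).$$
Its Lipschitz constant $L_f$ does not depend on $v$. Set $\lambda=2L_fv$, so that Assumption 1 holds, and define
$$\Psi(X)=\max\Big\{\Phi_v(X),\ \Phi_{v/(4n)}(X)-\frac\varrho\lambda\big(\varrho-\mathrm{dist}(\sigma(X),c+C)\big)_+\Big\}.$$
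This function is continuous and unitarily invariant, and $\Phi_v\le\Psi\le\mathrm{rank}$.

It remains to show that, for large $v$, the matrix $\mathscr D(c+x_k)$ minimizes $\lambda\Psi(X)+\frac12\|X-W\|^2$, where $W=\mathscr D(c+w_k)$. For large $v$, the vectors $c+x_k$ and $c+w_k$ are decreasing, with entries in $[3v/(8n),3v/4]$. Writing $e=\mathrm{dist}(w_k,C)\le\varrho$, the objective at $\mathscr D(c+x_k)$ is then
$$\lambda n-\varrho^2+e^2/2\le\lambda n .$$

If $\|X-W\|>v/(8n)$, the objective at $X$ exceeds $v^2/(128n^2)$. This is larger than $\lambda n$ for large $v$.

Otherwise $\Phi_{v/(4n)}(X)=n$. Put $t=\mathrm{dist}(\sigma(X),c+C)$. Mirsky's inequality $\|X-W\|\ge\|\sigma(X)-\sigma(W)\|$ gives $\|X-W\|\ge(e-t)_+$. So the objective at $X$ is at least
$$\lambda n-\varrho^2+\varrho\min\{t,\varrho\}+\tfrac12(e-t)_+^2\ \ge\ \lambda n-\varrho^2+e^2/2 .$$
This proves the claim. ∎

## References

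1. Zhang, J., Yang, X.: General inertial smoothing proximal gradient algorithm for the relaxation of matrix rank minimization problem. arXiv:2204.07303 (2022)
2. Yu, Q., Zhang, X.: A smoothing proximal gradient algorithm for matrix rank minimization problem. Comput. Optim. Appl. (2022). arXiv:2103.09530
3. Bian, W., Chen, X.: A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. SIAM J. Numer. Anal. **58**, 858–883 (2020)
4. Zhang, J., Yang, X., Li, G., Zhang, K.: The smoothing proximal gradient algorithm with extrapolation for the relaxation of $\ell_0$ regularization problem. arXiv:2112.01114 (2021)
5. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
6. Wu, Z., Li, M.: General inertial proximal gradient method for a class of nonconvex nonsmooth optimization problems. Comput. Optim. Appl. **73**, 129–158 (2019)
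7. Boţ, R.I., Csetnek, E.R., László, S.C.: An inertial forward-backward algorithm for the minimization of the sum of two nonconvex functions. arXiv:1410.0641 (2014)
8. László, S.C.: Forward-backward algorithms with different inertial terms for structured non-convex minimization problems. arXiv:2002.07154 (2020)
9. Liang, J., Fadili, J., Peyré, G.: A multi-step inertial forward–backward splitting method for non-convex optimization. arXiv:1606.02118 (2016)
10. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
11. Ma, J., Zhang, J.: A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656 (2026)
12. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
13. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
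14. Kharitenko, A., Scherer, C.W.: On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv preprint (2022)
15. Feller, W.: An Introduction to Probability Theory and Its Applications, Vol. II, 2nd edn. Wiley, New York (1971)
16. Lorden, G.: On excess over the boundary. Ann. Math. Statist. **41**, 520–527 (1970)
17. Li, H., Lin, Z.: Accelerated proximal gradient methods for nonconvex programming. Adv. Neural Inf. Process. Syst. **28** (2015)
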